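# When Does the Network Matter in Decentralized Online Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes on a graph pays its own convex loss on $\mathbb R^d$. The loss is the sum of a private $\beta$-Lipschitz adversarial part, a trend shared by all nodes, and independent noise of gradient variance $\sigma^2$. On the complete graph and without a trend, gradient descent has total regret at most
$$\Gamma=\sqrt{(R^2+2RD)\,T\,(n^2\beta^2+n\sigma^2)}$$
against comparators of norm at most $R$ and path length at most $D$. We show that every fixed connected graph attains $(1+o(1))\Gamma$ if the adversary is oblivious, $d$ is fixed and $D=o(T)$. When $D=0$, it suffices that $d=o(T/\ln T)$. The sampled losses must be uniformly Lipschitz and the trend must vary slowly. Nodes forward whole loss functions, or only gradients if the expected losses are smooth.

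Conditions of this kind are necessary. On a ring with $\beta=\sigma/\sqrt n$, every algorithm can be forced to lose a factor of order $n^{1/4}$ when $d$ or $D$ is a suitable multiple of $T$. An adversary that sees past samples forces the same loss at arbitrarily long horizons, even with $d=1$ and $D=0$.

## 1 Introduction

The manuscript [DOO, 2018] charges every node its own loss and compares the total with one common moving model. For decentralized online gradient (DOG) it states the rate $\sqrt{(1+n\beta)nDT}$, with the spectral gap $1-\rho$ hidden in the constant. Zhao et al. [2019] study the same algorithm and regret for smooth losses. Their leading term is of order $\sqrt{T(1+D)(n^2G^2+n\sigma^2)/(1-\rho)}$, where $G$ bounds the whole mean gradient.

Each of the two terms can be made independent of the network separately. Nodes that never communicate pay only $n\beta\sqrt T$ for the adversary. Nodes that pool their data pay only $\sigma\sqrt{nT}$ for the noise, but the delay then inflates the adversarial term. This suggests a question: *can a sparse network have both at once, with the constant of the complete graph?*

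The answer depends on the dimension, the drift, and whether the adversary sees the noise. In our algorithm, a node substitutes its own recent samples for the network averages that have not yet arrived. This cancels the cost of delay. It also puts unaveraged noise into the prediction, which is costly at a kink of the loss or at the boundary of the domain. We therefore predict the mean of a probability distribution that is almost affine in the recent samples. An oblivious loss is independent of their noise, so the noise cancels in expectation.

**Related work.** Delay multiplies adversarial regret by its square root [Weinberger and Ordentlich, 2002], and it enters the leading term of regret bounds on graphs [Hsieh et al., 2022; van der Hoeven et al., 2022]. If each node is charged the global loss, a spectral-gap factor is unavoidable [Wan et al., 2024]. For i.i.d. losses, latency is known to be a lower-order effect, both for smooth losses [Dekel et al., 2012] and, through dimension-dependent smoothing, for nonsmooth ones [Duchi et al., 2012]. Sachs et al. [2022] separate adversarial and stochastic terms for a single learner. Tyurin and Richtárik [2024] bound stochastic optimization time by the number of workers within each distance, a quantity that also appears in Theorem 3. We know of no earlier network-free leading term for the mixed model.

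**Borrowed ideas.** Local substitutes for missing averages resemble delayed gradient averaging [Zhu et al., 2021] and optimism under delay [Flaspohler et al., 2021]. We use the perturbed leader [Kalai and Vempala, 2005] as a smoothing device [Abernethy et al., 2014], exponential weights with a Gaussian prior [van der Hoeven et al., 2018], and the work-function update of Borodin et al. [1992]. Removing the trend by a telescoping sum follows [DOO, 2018].

## 2 Notations and assumptions

The nodes form a connected graph of diameter $\Delta$. Messages are unrestricted and cross one edge per round. The domain $\mathcal X\subset\mathbb R^d$ is a convex body that contains $0$ and lies in the ball of radius $R$. (In [DOO, 2018], $R$ denotes a squared diameter.) In round $t$, node $i$ predicts $\mathbf x_{i,t}\in\mathcal X$ and pays
$$f_{i,t}(\mathbf x;\xi_{i,t})=\beta g_{i,t}(\mathbf x)+(1-\beta)h_t(\mathbf x;\xi_{i,t}),\qquad 0<\beta<1,$$
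at $\mathbf x=\mathbf x_{i,t}$. With *full information* it then sees the function $f_{i,t}(\cdot;\xi_{i,t})$, but not its two parts. With *gradient feedback* it sees only the gradient at $\mathbf x_{i,t}$.

Let $\mathcal U$ be the set of sequences in $\mathcal X$ with $\sum_{t<T}\|\mathbf u_{t+1}-\mathbf u_t\|\le D$. Define
$$\mathcal R_T=\mathbb E\max_{\mathbf u\in\mathcal U}\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(\mathbf x_{i,t};\xi_{i,t})-f_{i,t}(\mathbf u_t;\xi_{i,t})\big).$$
The regret $\bar{\mathcal R}_T$ of [DOO, 2018] has the maximum outside the expectation, so $\bar{\mathcal R}_T\le\mathcal R_T$.

**Assumption 1.** *The following hold on $\mathbb R^d$.*

- *Each $g_{i,t}$ is differentiable and $1$-Lipschitz.*
- *The $\xi_{i,t}$ are independent, with unknown laws. The trend $H_t=(1-\beta)\mathbb E\,h_t(\cdot;\xi_{i,t})$ is the same for all $i$.*
- *Each $f_{i,t}(\cdot;\xi)$ is convex, differentiable and $M$-Lipschitz, where $M\ge\beta+\sigma$. At every point its gradient has variance at most $\sigma^2$.*

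The uniform bound $M$ is stronger than the second-moment bound in [DOO, 2018]. It enters only our lower-order terms. An *oblivious* adversary fixes all functions and laws in advance. An *adaptive* adversary may let $g_{i,t}$ depend on the samples of earlier rounds. Write
$$v=\beta^2+\frac{\sigma^2}{n},\qquad K=1+\Big\lfloor\frac D{2R}\Big\rfloor,\qquad \Upsilon=\sum_{t<T}\operatorname{Lip}(H_{t+1}-H_t),$$
$$\eta=\sqrt{\frac{R^2+2RD}{Tv}},\qquad \Gamma=n\eta Tv=\frac{n(R^2+2RD)}{\eta}.$$
Note that $R^2K\le R^2+2RD\le5R^2K$.

The quantity $\Gamma$ is the benchmark of the complete graph. There all nodes can run projected gradient descent from $0$ on the averaged gradient, with step $\eta$. Summation by parts gives $\sum_t(\|\mathbf x_t-\mathbf u_t\|^2-\|\mathbf x_{t+1}-\mathbf u_t\|^2)\le R^2+2RD$. If $H_t=0$, the argument of Zinkevich [2003] then gives $\mathcal R_T\le\Gamma$, in every dimension and for both kinds of adversary.

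## 3 Algorithm

Fix an integer $B\ge\Delta$ and put $t_k=1+kB$. The window $J_k$ consists of the rounds $t\le T$ with $t_k\le t<t_{k+1}$. Let $O_k$ be the $\Delta$ rounds preceding $t_k$. A bar denotes an average over nodes.

Each node records a function $\ell_{i,t}$, with $\ell_{i,t}=0$ for $t\le0$. With full information, $\ell_{i,t}$ is the observed loss convolved with a fixed smooth probability density supported in the ball of radius $R/T$. With gradient feedback, $\ell_{i,t}(\mathbf x)=\langle\nabla f_{i,t}(\mathbf x_{i,t};\xi_{i,t}),\mathbf x\rangle$.

---

**Algorithm 1** Smoothed leader with local substitutes.

**Require:** $B$, a rule $V\mapsto p_V$ from convex functions to distributions on $\mathcal X$, and an operator $\mathcal E$.

1. Set $V_0=0$.
2. In round $t\in J_k$, node $i$ predicts the mean of
$$p_{i,t}:=p_{\,V_k+\sum_{\tau=t_k-\Delta}^{t-1}\ell_{i,\tau}}.$$
3. Node $i$ records $\ell_{i,t}$ and floods it through the graph.
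4. After window $k$, every node computes
$$V_{k+1}=\mathcal E\Big(V_k+\sum_{\tau=t_k-\Delta}^{t_{k+1}-\Delta-1}\bar\ell_\tau\Big).$$

---

All functions needed in line 4 have arrived by then. We use two rules.

**Rule P (perturbed leader, parameter $s$).** Let $Z$ have density $\varrho(\mathbf z)\propto(1-\|\mathbf z\|^2/s^2)_+^3$. Let $p_V$ be the law of $\mathbf y_V(Z)$, where
$$\mathbf y_V(\mathbf z)=\operatorname*{argmin}_{\mathbf x\in\mathcal X}\Big\{V(\mathbf x)+\frac{\|\mathbf x\|^2}{2\eta}-\langle\mathbf z,\mathbf x\rangle\Big\}.$$
Let $(\mathcal EU)(\mathbf x)=\min_{\mathbf x'\in\mathcal X}\{U(\mathbf x')+\Lambda\|\mathbf x-\mathbf x'\|\}$ with $\Lambda=R/\eta+s+\Delta M$.

**Rule E (exponential weights, parameter $\delta$).** Put $\gamma=\eta/\delta^2$. Let $p_V$ have density proportional to $\exp(-\gamma V(\mathbf x)-\|\mathbf x\|^2/(2\delta^2))$ on $\mathcal X$, and let $\mathcal E$ be the identity.

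**Theorem 1.** *Let Assumption 1 hold and let the adversary be oblivious. Suppose that the nodes have full information (then put $L=0$), or that they have gradient feedback and all $\beta g_{i,t}$ and $H_t$ have $L$-Lipschitz gradients. There are $C_1,\epsilon_0>0$, depending only on $\Delta$, $M/\sqrt v$ and $LR/\sqrt v$, such that Algorithm 1 with $B=\lceil1/\epsilon\rceil$ satisfies*
$$\mathcal R_T\le(1+C_1\epsilon)\,\Gamma+2nR\Upsilon$$
*whenever $\epsilon\le\epsilon_0$, in each of the following cases.*

*(a) $\epsilon=(d^8K/T)^{1/8}$, and Rule P is used with $s=\epsilon R/\eta$.*

*(b) $D=0$, $T\ge3$, $\epsilon=(d\ln T/T)^{1/7}$, and Rule E is used with $\delta^2=\epsilon R^2/(d\ln T)$.*

With full information the trend need not be smooth, and it contributes nothing to the leading term when $R\Upsilon=o(\Gamma/n)$.

The next two theorems hold for every algorithm with full information, including randomized ones. In both, $\mathcal X$ is the ball of radius $R$ and $\sigma>0$. The instances satisfy Assumption 1 with $H_t=0$.

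**Theorem 2.** *On every graph:*

*(a) If $\lfloor T/K\rfloor\ge\max\{1,\sigma^2/(2n\beta^2)\}$, some oblivious instance has $\bar{\mathcal R}_T\ge\Gamma/60$.*

*(b) If $D=0$, some oblivious instance has $\mathcal R_T\ge(1+2/d)^{-1/2}\,\Gamma$.*

Let $N(r)$ be the largest number of nodes within distance $r$ of one node.

**Theorem 3.** *Let $r\ge1$ be an integer with $rN(r)\beta^2\le\sigma^2/2$, and let $T\ge rK$. Then*
$$\bar{\mathcal R}_T\ge\tfrac1{12}\,n\beta R\sqrt{rKT}$$
*holds (a) for some oblivious instance, if $T\le rKd$, and (b) for some adaptive instance, for every $d\ge1$.*

**Corollary 1.** *Consider full information on the ball, with no trend and with $n,\beta,\sigma,M,R$ fixed.*

*On every connected graph, if $D=0$, $d\to\infty$ and $d=o(T/\ln T)$, the minimax value of $\mathcal R_T$ against oblivious adversaries is*
$$(1+o(1))\,R\sqrt{T(n^2\beta^2+n\sigma^2)}.$$

*On the ring with $n\ge6$, $\sigma=1$, $\beta=n^{-1/2}$ and $r=\lfloor\sqrt{n/6}\rfloor$, both versions of the minimax regret satisfy the following bounds.*

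| Adversary | Regime | Minimax regret |
|---|---|---|
| oblivious | $d$ fixed, $D=o(T)$ | $\le(1+o(1))\Gamma$ |
| oblivious | $d=1$, $T=rK$ | $\ge\sqrt r\,\Gamma/38$ |
| oblivious | $D=0$, $d=o(T/\ln T)$ | $\le(1+o(1))\Gamma$ |
| oblivious | $D=0$, $r\le T\le rd$ | $\ge\sqrt r\,\Gamma/38$ |
| adaptive | $d=1$, $D=0$, any $T\ge r$ | $\ge\sqrt r\,\Gamma/38$ |

The corollary follows from Theorems 1–3, using $N(r)\le3r$ on the ring. More generally, for $\beta\le\sigma/\sqrt6$, Theorem 3 gives order $nR\sqrt{\beta\sigma KT}$ on the ring. So in its regimes no algorithm improves on the $\sqrt\beta$ dependence stated in [DOO, 2018], whereas in the regimes of Theorem 1 the dependence is linear in $\beta$.

**Limitations.** The algorithm knows the problem parameters, and we make no claim about computation or message size. Nonsmooth losses with gradient feedback are not covered. When $d$ and $D$ both grow, a gap remains between the sufficient condition $d^8K\ll T$ and the obstruction $dK\gtrsim T$.

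## Appendix

Throughout, $C$ denotes a universal constant and $p(\psi)=\int\psi\,dp$.

Call a rule **$\kappa$-regular** if each continuous convex $V$ on $\mathcal X$ has a number $\Phi(V)$ and a symmetric positive semidefinite bilinear form $Q_V$ with the following properties. For all smooth Lipschitz $\psi$ and all smooth convex Lipschitz $f$,
$$\Phi(V+f)-\Phi(V)=\int_0^1p_{V+\lambda f}(f)\,d\lambda,\tag{1}$$
$$Q_V(\psi,\psi)\le\eta\,p_V(\|\nabla\psi\|^2),\tag{2}$$
$$\big|p_{V+f}(\psi)-p_V(\psi)+Q_V(\psi,f)\big|\le\kappa\operatorname{Lip}(\psi)\operatorname{Lip}(f)^2.\tag{3}$$
By (2), $|Q_V(\psi,f)|\le\eta\operatorname{Lip}(\psi)\operatorname{Lip}(f)$. Add $f$ in many small equal steps and apply (3) to linear $\psi$. This gives
$$\|\operatorname{mean}(p_{V+f})-\operatorname{mean}(p_V)\|\le\eta\operatorname{Lip}(f).\tag{4}$$
We also write
$$U_k^-=V_k+\sum_{t\in O_k}\bar\ell_t,\qquad U_k^+=U_k^-+\sum_{t\in J_k}\bar\ell_t.$$

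### Proof to Theorem 1

*Proof.* Take $\epsilon_0$ small enough that $\Delta\le B\le T$. Convolution preserves Assumption 1, does not increase $\Upsilon$, and changes each loss by at most $MR/T$. With full information, we let $g_{i,t}$ and $H_t$ denote the convolved functions. For both kinds of feedback, convexity gives
$$\frac{\mathcal R_T}n\le\mathbb E\Big[\frac1n\sum_{i,t}p_{i,t}(\ell_{i,t})-\min_{\mathbf u\in\mathcal U}\sum_t\bar\ell_t(\mathbf u_t)\Big]+2MR.\tag{5}$$
We may assume $H_t(0)=0$. Also $\operatorname{Lip}(H_t)\le2M$.

Both rules are regular, by Lemmas 2 and 3. The functions $U_k^+$ and $U_{k+1}^-$ have the same $\Phi$ and the same $p$. For Rule E they are equal, and for Rule P this is the last claim of Lemma 2. Likewise, applying $\mathcal E$ in line 4 does not change $p_{V_{k+1}}$.

**One window.** Let $\Upsilon_k$ be the variation of the trend over $O_k\cup J_k$, so that $\sum_k\Upsilon_k\le2\Upsilon$. We apply Lemma 1 with the following choices.

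- With full information, take $g^\circ_{i,t}=\beta g_{i,t}$, $h^\circ=H_{t_k}$ and $\varepsilon=\Upsilon_k$.
- With gradient feedback, let $\mathbf m_k=\operatorname{mean}(p_{V_k})$, and take $g^\circ_{i,t}=\langle\beta\nabla g_{i,t}(\mathbf m_k),\cdot\rangle$ and $h^\circ=\langle\nabla H_{t_k}(\mathbf m_k),\cdot\rangle$. By (4), predictions in $J_k$ are within $2\eta BM$ of $\mathbf m_k$, and $\|\mathbf m_k-\mathbf m_{k-1}\|\le\eta BM$. So predictions in $O_k\cup J_k$ are within $3\eta BM$ of $\mathbf m_k$, and we may take $\varepsilon=\Upsilon_k+6L\eta BM$.

**The trend.** With full information, summation by parts gives
$$\sum_k\big(p_{U_k^-}(H_{t_k})-p_{U_k^+}(H_{t_k})\big)\le4MR+R\Upsilon.$$
With gradient feedback, let $\mathbf m_k^\pm$ be the means of $p_{U_k^\pm}$. They are within $2\eta BM$ of $\mathbf m_k$, so
$$p_{U_k^-}(h^\circ)-p_{U_k^+}(h^\circ)\le H_{t_k}(\mathbf m_k^-)-H_{t_k}(\mathbf m_k^+)+CL\eta^2B^2M^2.$$
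Since $\mathbf m_k^+=\mathbf m_{k+1}^-$, the same summation applies.

Let $k^*$ be the last window. There are at most $2T/B$ windows, so summing Lemma 1 yields
$$\mathbb E\,\frac1n\sum_{i,t}p_{i,t}(\ell_{i,t})\le\mathbb E\,\Phi(U^+_{k^*})-\Phi(0)+\frac{\eta Tv}2+I,\tag{6}$$
where
$$I=CT\Big(\frac{\eta\Delta^2M^2}B+\kappa B^2M^3+L\eta^2B^2M^2\Big)+4MR+(R+C\eta B^2M)\Upsilon.$$

**The comparator in case (a).** Fix $\mathbf u\in\mathcal U$. The definition of $\mathcal E$ gives
$$V_{k+1}(\mathbf u_{t_{k+1}})\le V_k(\mathbf u_{t_k})+\sum_{\tau=t_k-\Delta}^{t_{k+1}-\Delta-1}\bar\ell_\tau(\mathbf u_{t_k})+\Lambda\|\mathbf u_{t_{k+1}}-\mathbf u_{t_k}\|.$$
Iterate this inequality. Each $\bar\ell_\tau$ is then evaluated at a point $\mathbf u_{t_k}$ with $|\tau-t_k|\le B$. Replacing all these points by $\mathbf u_\tau$ costs at most $2BMD$. For the potential of Lemma 2 we have $\Phi(0)\ge-sR$, and $\Phi(U)\le U(\mathbf x)+R^2/(2\eta)$ for every $\mathbf x\in\mathcal X$ because $\mathbb EZ=0$. Hence
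$$\Phi(U^+_{k^*})-\Phi(0)\le\sum_t\bar\ell_t(\mathbf u_t)+\frac{R^2+2RD}{2\eta}+s(R+D)+3BMD.\tag{7}$$

**The comparator in case (b).** Here $U^+_{k^*}=\sum_t\bar\ell_t$, and the potential of Lemma 3 has $\Phi(0)\ge0$. For $\mathbf u\in\mathcal X$, restrict its integral to $(1-1/T)\mathbf u+\mathcal X/T$. This set has relative volume $T^{-d}$, so
$$\Phi(U^+_{k^*})-\Phi(0)\le\sum_t\bar\ell_t(\mathbf u)+\frac{R^2}{2\eta}+2MR+\frac{d\ln T}{\gamma}.\tag{8}$$

**Collecting terms.** Inequalities (7) and (8) hold for every realization and every comparator. Substitute them into (6) and (5). The main terms sum to
$$\frac{R^2+2RD}{2\eta}+\frac{\eta Tv}2=\frac\Gamma n.$$
Put $\chi=\eta\sqrt v/R$. Then $\chi\le\sqrt{5K/T}$, with $\chi=T^{-1/2}$ when $D=0$. Let $\lesssim$ hide dependence on $\Delta$, $M/\sqrt v$ and $LR/\sqrt v$.

Both $s(R+D)$ and $d\ln T/\gamma$ are at most $\epsilon\Gamma/n$. The other terms not involving $\Upsilon$, divided by $\Gamma/n$, are
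$$\lesssim\frac1B+\chi B^2+\frac{\kappa\sqrt v}{\eta}B^2.$$
In case (a), $d^4\chi\le\sqrt5\,\epsilon^4$ and $\kappa\sqrt v/\eta=Cd^4\chi/\epsilon\le C\epsilon^3$. In case (b), $\chi\le\epsilon^{7/2}$ and $\kappa\sqrt v/\eta=2\chi R/\delta=2\epsilon^3$. The last display is therefore $\lesssim\epsilon$ in both cases. Finally, $\eta B^2M\lesssim\chi B^2R$, so the coefficient of $\Upsilon$ is at most $2R$ when $\epsilon_0$ is small. $\square$

### Proof to Theorem 3

*Proof.* Put $q=\lfloor T/(rK)\rfloor\ge T/(2rK)$. Form $K$ epochs, each with $q$ blocks of $r$ rounds, and give the remaining rounds zero loss. A comparator that is constant in each epoch has path length at most $2R(K-1)\le D$.

Give every block an independent uniform sign $\theta$. Given the signs, draw independent variables $Y_{i,t}\in\{-\sigma,\sigma\}$ with mean $\beta\theta/2$, where $\theta$ is the sign of the block containing $t$.

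Call $(j,\tau)$ *visible* from $(i,t)$ if $\tau\le t-\max\{1,\operatorname{dist}(i,j)\}$. This relation is transitive. Let $m_{i,t}$ be the conditional mean of the current sign given the visible $Y_{j,\tau}$. It depends only on visible samples of the current block, and there are at most $rN(r)$ of them. By Lemma 4, $\mathbb E\,m_{i,t}^2\le1/2$.

In both parts, the comparator depends only on the signs. It therefore suffices to bound the regret averaged over the signs, since some fixed choice of signs does at least as well.

**(a)** Here $q\le d$. Let $w=R/\sqrt q$. Put $\phi(x)=x^2/(2w)$ for $|x|\le w$, and $\phi(x)=|x|-w/2$ otherwise. In block $k$ of an epoch, use
$$g_{i,t}(\mathbf x)=\tfrac12\big(\phi(x_k)-\theta x_k\big),\qquad f_{i,t}(\mathbf x)=\tfrac\beta2\phi(x_k)-Y_{i,t}x_k.$$
The difference $f_{i,t}-\beta g_{i,t}$ is linear noise with mean zero and variance at most $\sigma^2$.

A node's prediction is a function of its visible samples and independent randomness. Its conditional expected loss is therefore at least
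$$\tfrac\beta2\min_x\big(\phi(x)-m_{i,t}x\big)=-\beta w\,m_{i,t}^2/4.$$
In each epoch, let the comparator's $k$-th coordinate be $w$ times the sign of block $k$ for $k\le q$, and let the other coordinates be $0$. It has norm $R$ and expected loss $-\beta w/4$ per node and round. The regret is thus at least
$$nKqr\,\frac{\beta w}8=\frac{n\beta RKr\sqrt q}8\ge\frac{n\beta R\sqrt{rKT}}{8\sqrt2}.$$

**(b)** Use only the first coordinate, and set
$$g_{i,t}(\mathbf x)=\tfrac12(\theta-m_{i,t})x_1,\qquad f_{i,t}(\mathbf x)=\big(Y_{i,t}-\tfrac\beta2m_{i,t}\big)x_1.$$
This adversary is adaptive, because $m_{i,t}$ depends on earlier samples. By transitivity, everything a node knows is still determined by its visible $Y$'s and independent randomness. The slope of $f_{i,t}$ has conditional mean zero given this information, so every node has expected loss zero.

Fix an epoch with signs $\theta_1,\dots,\theta_q$. Let $S_k$ be the sum of the slopes of all $f_{i,t}$ in its block $k$. By symmetry, $\mathbb E[S_k\mid\text{signs}]=\mu\theta_k$, where
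$$\mu=\mathbb E[\theta_kS_k]=\tfrac\beta2\sum_{i,t}\big(1-\mathbb E\,m_{i,t}^2\big)\ge\frac{nr\beta}4$$
and the sum is over one block. The comparator with first coordinate $-R\operatorname{sign}(\sum_k\theta_k)$ has expected loss $-R\mu\,\mathbb E|\sum_k\theta_k|$ in this epoch. Khintchine's inequality gives $\mathbb E|\sum_k\theta_k|\ge\sqrt{q/2}$ [Szarek, 1976]. Summing over epochs gives regret at least $n\beta R\sqrt{rKT}/8$. $\square$

### Proof to Theorem 2

*Proof.* **(a)** Put $r=\lfloor T/K\rfloor$ and form $K$ epochs of $r$ rounds. First use the noiseless losses $\beta\theta_tx_1$, with independent uniform signs common to all nodes. Every learner has expected loss zero, so Khintchine's inequality gives regret at least
$$nK\beta R\sqrt{r/2}\ge\tfrac12n\beta R\sqrt{KT}.$$
Next use the construction of Theorem 3(a) with this $r$, and with $\beta$ replaced by $\beta'=\sigma/\sqrt{2nr}\le\beta$. Then $q=1$ and $rN(r)\beta'^2\le\sigma^2/2$, so the regret is at least $\sigma R\sqrt{nKT}/17$. The claim follows from $\Gamma\le\sqrt{10}\,R\sqrt{KT}\max\{n\beta,\sqrt n\,\sigma\}$.

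**(b)** Use linear losses with gradients $(\beta\boldsymbol\theta_t+\sigma\boldsymbol\xi_{i,t})/\sqrt d$, where all $\boldsymbol\theta_t$ and $\boldsymbol\xi_{i,t}$ are independent and uniform on $\{\pm1\}^d$. The expected regret is $R\,\mathbb E\|\mathbf S\|$, where $\mathbf S$ is the sum of all gradients, and $\mathbb E\|\mathbf S\|^2=n^2Tv$.

The coordinates of $\mathbf S$ are i.i.d. weighted sums of signs, so $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$. Hence $\mathbb E\|\mathbf S\|^4\le(1+2/d)(n^2Tv)^2$. Hölder's inequality gives
$$\mathbb E\|\mathbf S\|\ge\frac{(\mathbb E\|\mathbf S\|^2)^{3/2}}{(\mathbb E\|\mathbf S\|^4)^{1/2}}\ge\frac{n\sqrt{Tv}}{\sqrt{1+2/d}}.$$
Some fixed sequence $(\boldsymbol\theta_t)$ attains at least this value. $\square$

**Lemma 1.** *Let the rule be $\kappa$-regular. Fix $k$, and let $\mathcal G$ be the history before $O_k$. Suppose that for every round $t\ge1$ in $O_k\cup J_k$,*
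$$\mathbb E[\ell_{i,t}\mid\text{history before }t]=g^\circ_{i,t}+h^\circ+e_{i,t}.$$
*Suppose also that $g^\circ_{i,t}$ and $h^\circ$ are smooth and $\mathcal G$-measurable, with $\operatorname{Lip}(g^\circ_{i,t})\le\beta$, $\operatorname{Lip}(h^\circ)\le2M$ and $\operatorname{Lip}(e_{i,t})\le\varepsilon$. Then*
$$\begin{aligned}\mathbb E\,\frac1n\sum_i\sum_{t\in J_k}p_{i,t}(\ell_{i,t})\le{}&\mathbb E\big[\Phi(U_k^+)-\Phi(U_k^-)+p_{U_k^-}(h^\circ)-p_{U_k^+}(h^\circ)\big]+\tfrac12\eta v|J_k|\\&+C\big(\eta\Delta^2M^2+\eta B^2M\varepsilon+\kappa B^3M^3\big).\end{aligned}$$

*Proof.* Write $P=p_{V_k}$, $Q=Q_{V_k}$ and $Q(\psi)=Q(\psi,\psi)$. Both $P$ and $Q$ are $\mathcal G$-measurable. Put $A_i=\sum_{t\in O_k}\ell_{i,t}$ and $S_i=\sum_{t\in J_k}\ell_{i,t}$. Below, $t$ ranges over $J_k$ and $\tau$ over $O_k\cup J_k$.

Every function added to $V_k$ below is convex and $2BM$-Lipschitz. By (1) and (3), the following hold up to errors of at most $C\kappa B^3M^3$:
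$$\begin{aligned}\frac1n\sum_{i,t}p_{i,t}(\ell_{i,t})&\approx P(\bar S)-\frac1n\sum_i\sum_{\tau<t}Q(\ell_{i,t},\ell_{i,\tau}),\\ \Phi(U_k^+)-\Phi(U_k^-)&\approx P(\bar S)-Q(\bar S,\bar A)-\tfrac12Q(\bar S),\\ p_{U_k^-}(h^\circ)-p_{U_k^+}(h^\circ)&\approx Q(h^\circ,\bar S).\end{aligned}$$
It remains to bound the expectation of
$$\Psi(\ell)=Q(\bar S,\bar A)+\tfrac12Q(\bar S)-\frac1n\sum_i\sum_{\tau<t}Q(\ell_{i,t},\ell_{i,\tau})-Q(h^\circ,\bar S).$$

Write $\ell_{i,\tau}=F_{i,\tau}+e_{i,\tau}+\nu_{i,\tau}$, where $F_{i,\tau}=g^\circ_{i,\tau}+h^\circ$ and $\nu_{i,\tau}$ is the noise. For $\tau\le0$, take all three to be zero. Each part is $CM$-Lipschitz, so deleting $e$ changes $\Psi$ by at most $C\eta B^2M\varepsilon$.

The $\nu_{i,\tau}$ are martingale differences, and within a round they are conditionally independent across nodes. The functions $F$ and $h^\circ$ are $\mathcal G$-measurable. In $\Psi(F+\nu)$, therefore, the only noise terms with nonzero mean are the diagonal terms of $\frac12Q(\bar S)$. By (2),
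$$\mathbb E[\Psi(F+\nu)\mid\mathcal G]=\Psi(F)+\tfrac12\sum_t\mathbb E[Q(\bar\nu_t)\mid\mathcal G]\le\Psi(F)+\frac{\eta\sigma^2}{2n}|J_k|.$$

Now let $A_i$ and $S_i$ denote the corresponding sums of $F$. We have
$$\sum_{\tau<t}Q(F_{i,t},F_{i,\tau})=\tfrac12Q(A_i+S_i)-\tfrac12Q(A_i)-\tfrac12\sum_tQ(F_{i,t}),$$
and $Q(F_{i,t})-2Q(h^\circ,F_{i,t})=Q(g^\circ_{i,t})-Q(h^\circ)$. Therefore
$$\begin{aligned}2\Psi(F)={}&\Big[Q(\bar A+\bar S)-\frac1n\sum_iQ(A_i+S_i)\Big]+\Big[\frac1n\sum_iQ(A_i)-Q(\bar A)\Big]\\&+\frac1n\sum_{i,t}\big(Q(g^\circ_{i,t})-Q(h^\circ)\big).\end{aligned}$$
The first bracket is nonpositive by Jensen's inequality. By (2), the second is at most $9\eta\Delta^2M^2$, and the last sum is at most $\eta\beta^2|J_k|$. $\square$

**Lemma 2.** *Rule P is $\kappa$-regular with $\kappa=Cd^4\eta/s$ and*
$$\Phi(V)=\mathbb E\min_{\mathbf x\in\mathcal X}\Big\{V(\mathbf x)+\frac{\|\mathbf x\|^2}{2\eta}-\langle Z,\mathbf x\rangle\Big\}.$$
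*If $f$ is convex and $\Delta M$-Lipschitz, then $\mathcal EU+f$ and $U+f$ have the same $\Phi$ and the same $p$.*

*Proof.* Minimizers are unique, so Danskin's theorem gives (1).

The map $\mathbf y=\mathbf y_V$ is the gradient of the conjugate of a $(1/\eta)$-strongly convex function. It is therefore $\eta$-Lipschitz, and its Jacobian $\mathbf J$ is symmetric with $0\preceq\mathbf J\preceq\eta\mathbf I$ almost everywhere. Define
$$Q_V(\psi,f)=\int\varrho\,\langle\nabla\psi(\mathbf y),\mathbf J\,\nabla f(\mathbf y)\rangle\,d\mathbf z.$$
This form is symmetric, positive semidefinite, and satisfies (2).

To prove (3), put $A=\operatorname{Lip}(f)$, $\mathbf a(\mathbf z)=\nabla f(\mathbf y(\mathbf z))$ and $\mathcal T(\mathbf z)=\mathbf z+\mathbf a(\mathbf z)$. The optimality conditions give
$$\mathbf y_{V+f}(\mathcal T\mathbf z)=\mathbf y(\mathbf z),\qquad\mathbf y_{V+f}(\mathbf w)=\mathbf y\big(\mathbf w-\nabla f(\mathbf y_{V+f}(\mathbf w))\big).$$
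So $\mathcal T$ is a Lipschitz bijection with Lipschitz inverse $\mathbf w\mapsto\mathbf w-\nabla f(\mathbf y_{V+f}(\mathbf w))$. Also $\|\mathbf y_{V+f}-\mathbf y\|\le\eta A$. The left side of (3) is thus at most $2\eta A\operatorname{Lip}(\psi)$, which proves (3) when $A>s/d$. Assume now that $A\le s/d$.

The Jacobian $\mathrm D\mathbf a=\nabla^2f(\mathbf y)\,\mathbf J$ is a product of two positive semidefinite matrices. Its eigenvalues are nonnegative, and hence
$$\operatorname{div}\mathbf a\ge0,\qquad\det(\mathbf I+\mathrm D\mathbf a)\ge1+\operatorname{div}\mathbf a.\tag{9}$$
Consider the three functions
$$\mu=(\varrho\circ\mathcal T)\det(\mathbf I+\mathrm D\mathbf a),\qquad\mu_1=(\varrho\circ\mathcal T)(1+\operatorname{div}\mathbf a),\qquad\mu_0=\varrho+\operatorname{div}(\varrho\mathbf a).$$
They vanish outside the ball $\Omega$ of radius $s+A$. Change of variables and integration by parts give, respectively,
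$$\int\psi(\mathbf y)\,\mu=p_{V+f}(\psi),\qquad\int\psi(\mathbf y)\,\mu_0=p_V(\psi)-Q_V(\psi,f).\tag{10}$$
In particular, $\int\mu=\int\mu_0=1$. By (9), $\mu\ge\mu_1$. Therefore
$$\|\mu-\mu_0\|_1\le\int(\mu-\mu_1)+\|\mu_1-\mu_0\|_1\le2\|\mu_1-\mu_0\|_1.$$

Let $c=\varrho(0)$. Radial integration shows that $c$ times the volume of the ball of radius $s$ equals $(d+2)(d+4)(d+6)/48$. Since $A\le s/d$, we get $c\operatorname{vol}(\Omega)\le Cd^3$. Moreover, $\|\nabla\varrho\|\le Cc/s$ and $\|\nabla^2\varrho\|\le Cc/s^2$. Taylor's theorem and (9) give
$$\begin{aligned}|\mu_1-\mu_0|&\le\big|\varrho\circ\mathcal T-\varrho-\langle\nabla\varrho,\mathbf a\rangle\big|+|\varrho\circ\mathcal T-\varrho|\operatorname{div}\mathbf a\\&\le Cc\Big(\frac{A^2}{s^2}+\frac As\operatorname{div}\mathbf a\Big).\end{aligned}$$
By the divergence theorem, $\int_\Omega\operatorname{div}\mathbf a\le Ad\operatorname{vol}(\Omega)/s$. Thus $\|\mu-\mu_0\|_1\le Cd^4A^2/s^2$.

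On $\Omega$, we have $|\psi(\mathbf y(\mathbf z))-\psi(\mathbf y(0))|\le2\eta s\operatorname{Lip}(\psi)$. Since $\mu-\mu_0$ integrates to zero, (10) now gives (3).

For the last claim, let $\|\mathbf z\|\le s$. The function $\varphi=f+\|\cdot\|^2/(2\eta)-\langle\mathbf z,\cdot\rangle$ is $\Lambda$-Lipschitz on $\mathcal X$, so $\min(\mathcal EU+\varphi)=\min(U+\varphi)$. Since $\mathcal EU\le U$, the minimizer of $U+\varphi$ also minimizes $\mathcal EU+\varphi$. The function $\mathcal EU$ is convex, so this minimizer is unique. $\square$

**Lemma 3.** *Rule E is $\kappa$-regular with $\kappa=2\eta^2/\delta$ and*
$$\Phi(V)=-\frac1\gamma\ln\Big(\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}e^{-\gamma V(\mathbf x)-\|\mathbf x\|^2/(2\delta^2)}\,d\mathbf x\Big).$$

*Proof.* Differentiation gives (1). Take $Q_V=\gamma\operatorname{Cov}_{p_V}$. Then (2) follows from Lemma 5.

Write $p=p_{V+\lambda f}$, and let $\tilde f$ and $\tilde\psi$ be $f$ and $\psi$ centered under $p$. The first two derivatives of $p(\psi)$ in $\lambda$ are $-\gamma p(\tilde\psi\tilde f)$ and $\gamma^2p(\tilde\psi\tilde f^2)$. Applying Lemma 5 to $f$ and to $\tilde f^2$ gives $p(\tilde f^4)\le5\delta^4\operatorname{Lip}(f)^4$. By Cauchy–Schwarz, the second derivative has absolute value at most $\sqrt5\,\gamma^2\delta^3\operatorname{Lip}(\psi)\operatorname{Lip}(f)^2$. Since $\gamma^2\delta^3=\eta^2/\delta$, Taylor's theorem gives (3). $\square$

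**Lemma 4.** *Let $\theta$ be a uniform sign. Given $\theta$, observe at most $\sigma^2/(2\beta^2)$ independent variables in $\{\pm\sigma\}$ with mean $\beta\theta/2$, where $\beta\le\sigma$. The posterior mean $m$ of $\theta$ satisfies $\mathbb E\,m^2\le1/2$.*

*Proof.* Put $b=\beta/(2\sigma)\le1/2$. The Kullback–Leibler divergence between the two laws of one observation is $b\ln\frac{1+b}{1-b}\le4b^2=\beta^2/\sigma^2$. The total divergence is thus at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. That distance equals $\mathbb E|m|\ge\mathbb E\,m^2$. $\square$

**Lemma 5** (Standard consequence of Theorem 4.1 in [Brascamp and Lieb, 1976])**.** *Let $p$ have density proportional to $e^{-W}$ on a convex body, where $W-\|\cdot\|^2/(2\delta^2)$ is convex. Then $\operatorname{Var}_p(\psi)\le\delta^2p(\|\nabla\psi\|^2)$ for every smooth $\psi$.*
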